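# Diversified Ranking from Node Scores Alone: A Sampling Viewpoint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DRAGON algorithm of Tong et al. diversifies personalized PageRank by repeatedly discounting the neighbors of the nodes it has chosen. It guarantees $1-1/e\approx0.632$ of the optimal goodness. How much can be guaranteed from its initial node scores, without reading any edge afterwards?

We show that, in expectation, the scores alone guarantee more. For a given budget $k$, they yield $23/32\approx0.719$ of the optimum. They also yield a single random ranking with ratio above $0.709$ at every cutoff. Simply multiplying the scores by independent uniform numbers from $[1,3]$ and sorting gives $23/32-3/\sqrt k$. These guarantees hold for every irreducible graph, query and damping factor. In the worst case, with the damping factor tending to 1, no continuous law of i.i.d. multiplicative noise beats $23/32$, and no algorithm that sees only the scores beats $35/48$. The best score-only ratio is thus determined to within $1/96$.

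**Keywords:** Diversity, ranking, PageRank, vertex coverage, sampling

## 1. INTRODUCTION

Given a list of authors with their relevance scores, but not the co-authorship network behind it, can we still pick a diverse team? At first sight we cannot. Redundancy is a relation between two nodes, whereas a score describes one. Accordingly, the established methods for diversified ranking on graphs consult the graph while they diversify [9, 12, 16].

The goodness measure of Tong, He, Wen, Konuru and Lin [16] makes the question precise. Their DRAGON algorithm has two stages. It first computes one score per node, roughly twice its PageRank. It then runs a greedy loop that uses the edges to update these scores. Suppose that only the first stage is available.

Two challenges arise. The first is *algorithmic*: how should we choose nodes when the choice must be good for every graph consistent with the scores? Taking the $k$ highest scores guarantees only $1/2$ of the optimum, and no deterministic rule guarantees more. The second concerns *information*: how much goodness must be lost by an algorithm that cannot see the edges?

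Our main contributions are the following.

- *Selection rules* that turn scores into probabilities, with a proof that they work for every irreducible graph.
- *Algorithms* that take $O(n\log n)$ time on $n$ scores. The expected ratio is $23/32$ for a given budget, and $479/675>0.709$ for every prefix of one ranking. Both exceed the guarantee of the greedy loop.
- *Limits*, for damping factors close to 1. The constant $23/32$ is optimal for sorting with continuous i.i.d. multiplicative noise, and it is within $1/96$ of optimal among all score-only algorithms.
- *An extension* from the two surfer positions implicit in the measure to $R$ positions. The best worst-case ratio from scores alone is then $(2+o(1))/\sqrt R$ as $R\to\infty$.

Section 2 defines the problems. Sections 3 and 4 give the rules and the algorithms. Section 5 proves the limits and the extension, Section 6 discusses earlier work, and Section 7 concludes.

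## 2. PROBLEM DEFINITIONS

**Table 1: Symbols**

| Symbol | Definition |
|---|---|
| $n,m,k$ | numbers of nodes and edges; the budget, $1\le k<n$ |
| $\mathbf A$, $\mathbf A'$ | row-normalized adjacency matrix and its transpose |
| $\mathbf p,c$ | query distribution; damping factor, $0<c<1$ |
| $\mathbf 1$ | the all-ones column vector |
| $d_i$ | score of node $i$ |
| $y_i$ | probability that node $i$ is left out |
| $\mathrm{OPT}_k$ | largest goodness of a set of $k$ nodes |

As in [16], graphs are directed, weighted and irreducible. The Google matrix is $\mathbf B=c\mathbf A'+(1-c)\mathbf p\mathbf 1'$. The personalized PageRank vector $\mathbf r$ is the positive probability vector with $\mathbf r=\mathbf B\mathbf r$. The goodness of a set $S$ is

$$f(S)=2\sum_{i\in S}\mathbf r(i)-\sum_{i,j\in S}\mathbf B(i,j)\mathbf r(j).$$

The *score* of node $i$ is

$$d_i=f(\{i\})=\big(2-c\mathbf A(i,i)-(1-c)\mathbf p(i)\big)\mathbf r(i)>0.$$

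These are the values with which DRAGON enters its loop.

An algorithm is *edge-blind* if it receives $k,c,\mathbf p,\mathbf r$ and the scores, and nothing else about $\mathbf A$. It has *ratio* $\alpha$ if it always returns a set $T$ of exactly $k$ nodes and $\mathbb E f(T)\ge\alpha\,\mathrm{OPT}_k$ on every instance. Our edge-blind algorithms use only $k$ and the scores.

**PROBLEM 1. (Edge-Blind Selection.)**

**Given:** *the scores and the budget $k$;*

**Find:** *a random set of $k$ nodes with the largest possible ratio.*

**PROBLEM 2. (Edge-Blind Ranking.)**

**Given:** *the scores;*

**Find:** *one random ordering whose first $k$ nodes $T_k$ have a large ratio for every $k$.*

Running times count arithmetic operations and uniform random draws.

## 3. THE PROPOSED SELECTION RULES

We first decide with what probability each node should be left out. Section 4 turns these probabilities into sets and rankings.

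### 3.1 Design Objectives

Consider $2k$ nodes of equal score, joined by an unknown perfect matching. A fixed choice of $k$ nodes may touch only half of the edges. A uniformly random choice touches at least three quarters in expectation. So nodes with similar scores should share the budget at random.

On the other hand, a graph may have a huge number of weak nodes, and these should not absorb the budget. A rule must therefore pass gradually, but not too slowly, from accepting a node to rejecting it.

### 3.2 The Proposed Rules

For a parameter $\lambda>0$, put $t_i=\lambda/d_i$.

**Linear rule:**
$$y_i=\min\{1,\max\{0,\,2t_i-\tfrac12\}\}.\tag{1}$$

**Inverse-square rule:**
$$y_i=\min\{1,(7t_i/5)^2\}.\tag{2}$$

In both cases we choose $\lambda$ so that $\sum_i(1-y_i)=k$. This is possible because the sum decreases continuously from $n$ to $0$. One may think of $\lambda$ as the price of a place in the list, and of $t_i$ as that price per unit of score.

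### 3.3 Proofs and Analysis

Let $X_1,X_2$ be consecutive positions of the stationary PageRank surfer, so that $\Pr[X_1=j,X_2=i]=\mathbf B(i,j)\mathbf r(j)$. Both positions have law $\mathbf r$. By inclusion–exclusion, $f(S)$ is the probability that at least one of them lies in $S$.

For a set $e$ of one or two nodes, let $w(e)=\Pr[\{X_1,X_2\}=e]$. Then

$$f(S)=\sum_{e\cap S\ne\emptyset}w(e),\qquad d_i=\sum_{e\ni i}w(e).\tag{3}$$

Thus $f$ is a weighted vertex coverage function, and the scores are its degrees. In particular,

$$f(S)\le\sum_{i\in S}d_i\le2f(S).\tag{4}$$

If each node $i$ is left out independently with probability $y_i$, the expected goodness is

$$F(y)=\sum_e w(e)\Big(1-\prod_{i\in e}y_i\Big).$$

The next lemma lets us bound $F$ one $e$ at a time, without knowing the weights.

**LEMMA 1. Price Accounting.** *Let $y\in[0,1]^n$ satisfy $\sum_i(1-y_i)=k=|S|$, and let $t_i=\lambda/d_i$. Suppose that every $e$ satisfies*

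$$1-\prod_{i\in e}y_i+\sum_{i\in e\cap S}t_iy_i-\sum_{j\in e\setminus S}t_j(1-y_j)\ \ge\ \begin{cases}\alpha&\text{if }e\cap S\ne\emptyset,\\0&\text{otherwise.}\end{cases}\tag{5}$$

*Then $F(y)\ge\alpha f(S)$. This holds for any function of the form (3), whatever the sizes of the sets $e$.*

PROOF. Multiply (5) by $w(e)$ and sum over $e$. Since $\sum_{e\ni i}w(e)t_i=\lambda$, the terms involving $t$ add up to

$$\lambda\Big(\sum_{i\in S}y_i-\sum_{j\notin S}(1-y_j)\Big)=\lambda\Big(|S|-\sum_i(1-y_i)\Big)=0.\qquad\square$$

**THEOREM 1. Quality of the Rules.** *For every instance and every budget:*

*P1: the linear rule gives $F(y)\ge\frac{23}{32}\mathrm{OPT}_k$;*

*P2: the inverse-square rule gives $F(y)\ge\frac{479}{675}\mathrm{OPT}_k$.*

PROOF. Put $\tau(y)=(1+2y)/4$ for rule (1), and $\tau(y)=\frac57\sqrt y$ for rule (2). Then $t_i=\tau(y_i)$ when $0<y_i<1$. Also $t_i\le\tau(0)$ when $y_i=0$, and $t_i\ge\tau(1)$ when $y_i=1$. In all cases,

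$$t_iy_i\ge y_i\tau(y_i),\qquad t_i(1-y_i)\le(1-y_i)\tau(y_i).\tag{6}$$

Suppose that a constant $\gamma$ satisfies

$$yz-y\tau(y)+(1-z)\tau(z)\le\gamma\qquad\text{for all }y,z\in[0,1].\tag{7}$$

We verify (5) for an optimal $S$, with $\alpha=1-\gamma$. Let $e=\{i,j\}$, $y=y_i$ and $z=y_j$.

- If $i\in S$ and $j\notin S$, then (5) follows from (6) and (7).
- If both nodes are in $S$, the term for $j$ changes from nonpositive to nonnegative, so the same bound applies.
- Suppose neither is in $S$. Both rules have $\tau(y)\le(1+y)/2$. By (6), the left side of (5) is at least
$$1-yz-\frac{1-y^2}2-\frac{1-z^2}2=\frac{(y-z)^2}2\ge0.$$

A one-node set $e=\{i\}$ is covered by the first or third calculation with $z=1$. It remains to prove (7).

*PROOF of P1.* The left side of (7) equals

$$\frac9{32}-\frac12\Big(z-y-\frac14\Big)^2,$$

so we may take $\gamma=9/32$. □

*PROOF of P2.* Write $y=u^2$ and $z=v^2$ with $u,v\in[0,1]$. Over $u\ge0$, the expression $u^2v^2-\frac57u^3$ is largest at $u=14v^2/15$, where it equals $\frac{196}{675}v^6$. So (7) holds with $\gamma=196/675$ provided that

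$$\tfrac57\,v(1-v^2)\le\tfrac{196}{675}(1-v^6).$$

For this it suffices that $1+v^2+v^4\ge\frac{3375}{1372}v$. Indeed,

$$1+v^2+v^4=\big(v^2-\tfrac37\big)^2+\tfrac{13}7v^2+\tfrac{40}{49}\ \ge\ 2\sqrt{\tfrac{520}{343}}\;v\ \ge\ 2.46\,v\ \ge\ \tfrac{3375}{1372}v.\qquad\square$$

## 4. THE PROPOSED ALGORITHMS

### 4.1 Challenges

Independent sampling meets the budget only on average. We need exactly $k$ nodes, and we must not increase the chance that two nodes are left out together. For Problem 2, the sets for different budgets must also be nested.

Survey sampling provides both tools. Pivotal sampling [5, 14] fixes the size for arbitrary probabilities. Tillé's elimination procedure [15] gives nested samples when the probabilities are proportional to fixed weights and capped at 1. Rule (2) was designed to have this form.

### 4.2 The Three Algorithms

**Algorithm 1: Selection for a given budget**

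1. Compute $y$ by rule (1).
2. While two coordinates $y_a,y_b$ are fractional, consider the segment in $[0,1]^2$ on which $y_a+y_b$ keeps its value. Move $(y_a,y_b)$ to a random endpoint of this segment, with probabilities that preserve its expectation.
3. Return $T=\{i:y_i=0\}$.

**Algorithm 2: Ranking for all budgets**

1. Set $\theta_0=\max_i d_i^2$. For $k=1,\dots,n$, find $\theta_k\ge0$ with $\sum_i\min\{1,\theta_k/d_i^2\}=n-k$. Write $y_i^{(k)}=\min\{1,\theta_k/d_i^2\}$.
2. For $k=1,\dots,n$, fill position $k$ with an unranked node, choosing node $i$ with probability $h_i=1-y_i^{(k)}/y_i^{(k-1)}$.

**Algorithm 3: Perturb and sort**

1. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[1,3]$.
2. Sort the nodes by decreasing $\xi_id_i$.

### 4.3 Proofs and Analysis

**Optimality.** Each algorithm inherits its guarantee from Theorem 1. The sampling facts behind P1 and P2 below are known [5, 14, 15], and we include their short proofs.

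**THEOREM 2. Guarantees of the Algorithms.** *For every instance and every $k$:*

*P1: Algorithm 1 returns $k$ nodes with $\mathbb Ef(T)\ge\frac{23}{32}\mathrm{OPT}_k$;*

*P2: Algorithm 2 is well defined, and $\mathbb Ef(T_k)\ge\frac{479}{675}\mathrm{OPT}_k$;*

*P3: Algorithm 3 has $\mathbb Ef(T_k)\ge\big(\frac{23}{32}-\frac3{\sqrt k}\big)\mathrm{OPT}_k$.*

*PROOF of P1.* Each move makes another coordinate integral and preserves the integer $\sum_iy_i=n-k$. So the process ends with an integral vector, and $|T|=k$.

Along the segment, $\prod_{i\in e}y_i$ is concave if $e$ contains both $a$ and $b$, and affine otherwise. Its expectation therefore never increases. In terms of the initial $y$,

$$\Pr[e\cap T=\emptyset]\le\prod_{i\in e}y_i\qquad\text{for every set }e.\tag{8}$$

Thus $\mathbb Ef(T)\ge F(y)$, and Theorem 1 applies. □

*PROOF of P2.* We show by induction on $k$ that, for $i\ne j$,

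$$\Pr[i\notin T_k]=y_i^{(k)},\qquad \Pr[i,j\notin T_k]\le y_i^{(k)}y_j^{(k)}.\tag{9}$$

This is clear for $k=0$. At step $k$ we have $\theta_k\le\theta_{k-1}$, so $0\le h_i\le1$.

Let $C=\{i:y_i^{(k-1)}=1\}$. By induction, all nodes of $C$ are unranked. Hence the number of unranked nodes outside $C$ is $n-k+1-|C|=\sum_{i\notin C}y_i^{(k-1)}$. All nodes outside $C$ have the same value $h_i=1-\theta_k/\theta_{k-1}$. Therefore

$$\sum_{i\text{ unranked}}h_i=\sum_i y_i^{(k-1)}h_i=\sum_i\big(y_i^{(k-1)}-y_i^{(k)}\big)=1,$$

and the step is well defined.

An unranked node $i$ remains unranked with probability $1-h_i$. Two unranked nodes both remain so with probability $1-h_i-h_j\le(1-h_i)(1-h_j)$. This proves (9).

It follows that $\mathbb Ef(T_k)\ge F(y^{(k)})$. The vector $y^{(k)}$ is rule (2) with $\lambda=\frac57\sqrt{\theta_k}$, so Theorem 1 applies. □

*PROOF of P3.* Take $\lambda$ and $y$ from rule (1) for budget $k$, and let $L=\{i:\xi_id_i>4\lambda\}$. Each node $i$ lies outside $L$ independently with probability $y_i$. So $\mathbb Ef(L)=F(y)$. Moreover $|L|$ has mean $k$ and variance at most $k$, which gives

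$$\mathbb E(|L|-k)_+=\tfrac12\mathbb E\big||L|-k\big|\le\tfrac12\sqrt k.$$

Both $L$ and $T_k$ are prefixes of the same ordering, so $|L\setminus T_k|=(|L|-k)_+$. If $j\notin T_k$, then $d_j\le3d_i$ for every $i\in T_k$. By (4), this implies $d_j\le6\,\mathrm{OPT}_k/k$. Hence

$$f(T_k)\ge f(L)-(|L|-k)_+\cdot6\,\mathrm{OPT}_k/k.$$

Taking expectations and applying Theorem 1 completes the proof. □

**Complexity.** Sorting dominates the cost.

**LEMMA 2. Time and Space.** *Given the scores, each algorithm takes $O(n\log n)$ time and $O(n)$ space.*

PROOF. This is immediate for Algorithm 3. For the others, sort the scores. The sums defining $\lambda$ and the $\theta_k$ are piecewise linear with $O(n)$ breakpoints, so one sweep finds these values. Algorithm 1 then makes at most $n$ moves.

In Algorithm 2, a node that stays in $C$ has $h_i=0$. Nodes leave $C$ in score order, and each is handled individually only in the step when it leaves. The other unranked nodes share one probability, so we keep them in an array and sample from it uniformly. □

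**Derandomization.** For a fixed budget, access to the edges removes the need for randomness.

**COROLLARY 1.** *Given $\mathbf A,\mathbf p,c,\mathbf r$ and $k$, a set of $k$ nodes with $f(T)\ge\frac{23}{32}\mathrm{OPT}_k$ can be found deterministically in $O(m+n\log n)$ time.*

PROOF. We use pipage rounding [2]. The function $F$ is convex along each segment of Algorithm 1. Moving to the endpoint in a direction of nonnegative derivative therefore does not decrease it.

Process the nodes in order, pairing each new fractional node $b$ with the surviving fractional node $a$, if there is one. We need the derivatives $\partial F/\partial y_i=-w(\{i\})-\sum_{j\ne i}w(\{i,j\})y_j$ at $a$ and $b$. Their teleportation parts follow from the running sums $\sum_j\mathbf p(j)y_j$ and $\sum_j\mathbf r(j)y_j$. The remaining part is computed by scanning a node's edges once, when it enters. The scan of $b$ also gives $w(\{a,b\})$, from which the survivor's derivative is updated in constant time. □

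### 4.4 Discussion - Comparisons

**Table 2: Worst-case guarantees for $f$, once $\mathbf r$ is known.** Ratios of randomized methods are in expectation.

| Method | Ratio | Reads edges | All prefixes | Time |
|---|---|---|---|---|
| Highest scores | $1/2$ | No | Yes | $O(n\log n)$ |
| DRAGON [16] | $0.632$ | Yes | Yes | $O(m+nk)$ |
| Linear programming [2] | $3/4$ | Yes | No | polynomial |
| Semidefinite programming [3, 11] | $0.929$ | Yes | No | polynomial |
| Clever-Greedy [4] | $0.728$ | Yes | Yes | needs exact optima |
| Algorithm 1 | $23/32$ | No | No | $O(n\log n)$ |
| Algorithm 2 | $479/675$ | No | Yes | $O(n\log n)$ |
| Algorithm 3 | $23/32-3/\sqrt k$ | No | Yes | $O(n\log n)$ |

With the whole graph and a single budget, mathematical programming gives higher ratios than ours. We know of no earlier edge-blind ratio above $1/2$. We also know of no earlier polynomial-time ranking that reaches $0.709$ at every prefix, even with access to the edges. The table compares guarantees, and we make no claim about performance on typical data.

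## 5. WORST-CASE EVALUATIONS

We now show that there is little room for improvement. The method is to hide a good set in a family of graphs that all have the same scores.

### 5.1 Setup

**From chains to instances.** Let $\mathbf P$ be row-stochastic with a positive stationary distribution $\mathbf p$. Use the query $\mathbf p$ and the irreducible matrix $\mathbf A=c\mathbf P+(1-c)\mathbf 1\mathbf p'$. Then

$$\mathbf r=\mathbf p,\qquad\mathbf B=c^2\mathbf P'+(1-c^2)\mathbf p\mathbf 1'.\tag{10}$$

In particular, take an undirected graph of total edge weight 1, with no loops or isolated nodes. Let $\mathbf P$ be its random walk and let $\mathbf p(i)=\deg(i)/2$. Write $\operatorname{cov}(S)$ for the weight of the edges touching $S$. Substitution gives

$$f(S)=c^2\operatorname{cov}(S)+(1-c^2)\big(2\mathbf p(S)-\mathbf p(S)^2\big).$$

So $d_i=\deg(i)-(1-c^2)\deg(i)^2/4$, and an edge-blind algorithm learns only the degrees. If some $k$ nodes cover every edge, then

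$$\frac{f(T)}{\mathrm{OPT}_k}\le\operatorname{cov}(T)+\frac{1-c^2}{c^2}.\tag{11}$$

**Hidden covers.** Take five classes of nodes. Class $C_0$ is a single node, classes $C_1,C_2,C_3$ have $\Theta(N)$ nodes each, and $C_4$ has $N^2$ nodes. Choose weights $q(a,b)\ge0$ of total 1, for $a\le3$ and $b\ge1$. Put

$$\mathrm{out}_a=\sum_bq(a,b),\qquad D_a=\mathrm{out}_a+\sum_bq(b,a).$$

Independently in each class, choose a uniformly random subset $H_a$ containing a fraction $\mathrm{out}_a/D_a$ of $C_a$. Thus $H_0=C_0$ and $H_4=\emptyset$. Spread the weight $q(a,b)$ evenly over all pairs between $H_a$ and $C_b\setminus H_b$. The set $H=\bigcup_aH_a$ covers every edge. Set $k=|H|$.

**LEMMA 3. The Cover Is Hidden.** *The output $T$ of an edge-blind algorithm is independent of $H$. If $z_a$ is the fraction of $C_a$ outside $T$, then $z_4=1-O(1/N)$ and*

$$\mathbb E[\operatorname{cov}(T)\mid T]=1-\sum_{a,b}q(a,b)z_az_b+O(1/N).$$

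PROOF. The nodes of $H_a$ share total degree $\mathrm{out}_a$ equally, and the other nodes of $C_a$ share $D_a-\mathrm{out}_a$ equally. By the choice of $|H_a|$, every node of $C_a$ has degree $D_a/|C_a|$. So the algorithm's input does not depend on $H$. The bound on $z_4$ follows from $k=O(N)$.

Averaged over $H$, a uniform pair from $H_a\times(C_b\setminus H_b)$ is a uniform pair of distinct nodes from $C_a\times C_b$. It avoids $T$ with probability $z_az_b$ if $a\ne b$, and with probability $z_a^2+O(1/N)$ if $a=b$. □

### 5.2 Limits of Edge-Blind Algorithms

**THEOREM 3. Upper Bounds.** *For every $\varepsilon>0$ there is $c_0<1$ such that the following hold for each $c\in(c_0,1)$, on instances with arbitrarily large $k$.*

*P1: Every edge-blind algorithm, whatever its running time, has an instance with $\mathbb Ef(T)\le(\frac{35}{48}+\varepsilon)\mathrm{OPT}_k$.*

*P2: Let the $\xi_i$ be positive and i.i.d., with any fixed continuous distribution function. Sorting by $\xi_id_i$ has an instance with $\mathbb Ef(T_k)\le(\frac{23}{32}+\varepsilon)\mathrm{OPT}_k$.*

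*P3: Every deterministic edge-blind algorithm has an instance with $f(T)\le(\frac12+\varepsilon)\mathrm{OPT}_k$.*

By (11), it suffices in each case to bound the expectation of $\operatorname{cov}(T)$. A bound on average over $H$ gives the same bound for some fixed $H$.

*PROOF of P1.* Let $C_1,C_2,C_3$ have sizes $6N,6N,9N$. The nonzero weights are

$$q(0,1)=q(3,4)=\tfrac3{24},\qquad q(a,a)=\tfrac2{24}\ \ (1\le a\le3),\qquad q(a,b)=\tfrac4{24}\ \ (1\le a<b\le3).$$

The hidden fractions are $2/3$, $1/2$ and $1/3$, so $k=10N+1$. Put $Z=z_1+z_2+z_3$. At least $11N-1$ nodes of these three classes lie outside $T$, so

$$6Z+3z_3\ge11-1/N.$$

By Lemma 3, the expected uncovered weight is at least

$$\frac{2Z^2+3z_3}{24}-O(1/N)\ \ge\ \frac{2Z^2-6Z+11}{24}-O(1/N)\ \ge\ \frac{13}{48}-O(1/N).$$

The last step uses $2Z^2-6Z+11=2(Z-\frac32)^2+\frac{13}2$. □

*PROOF of P2.* For $a=1,2,3$, choose $g_a>0$ with $\Pr[\xi_i\le g_a]=a/4$. The nonzero weights are

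$$q(0,1)=q(3,4)=\tfrac18,\qquad q(1,2)=q(2,3)=\tfrac38.$$

Take $|C_a|=4\lceil ND_ag_a\rceil$ for $a=1,2,3$. The hidden fraction of $C_a$ is $1-a/4$, and its nodes have score $(1+o(1))/(4Ng_a)$.

Call a node of $C_1\cup C_2\cup C_3$ *high* if $\xi_id_i>1/(4N)$, and *low* otherwise. By continuity and the law of large numbers, with probability tending to 1 the high nodes form a fraction $1-a/4+o(1)$ of each $C_a$. There are then $k+o(N)$ high nodes.

If $T_k$ contains a low node, it contains every high node. It therefore contains only $o(N)$ low nodes, and $z_a\ge a/4-o(1)$. By Lemma 3, the expected uncovered weight is at least

$$\tfrac38\cdot\tfrac14\cdot\tfrac12+\tfrac38\cdot\tfrac12\cdot\tfrac34+\tfrac18\cdot\tfrac34-o(1)=\tfrac9{32}-o(1).\qquad\square$$

*PROOF of P3.* Let $k$ be even. All equally weighted perfect matchings on $2k$ nodes have the same degrees, so they produce the same output $T$. Choose one that pairs the nodes of $T$ with each other. It has a cover of size $k$, while $\operatorname{cov}(T)=1/2$. □

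Algorithm 3 attains the constant in P2 as $k\to\infty$. By (4), taking the highest scores attains the constant in P3.

### 5.3 Longer Windows

The measure $f$ watches the surfer at two consecutive positions. To account for indirect neighbors, let $f_R(S)$ be the probability that the stationary surfer meets $S$ in $R$ consecutive positions. Thus $f_2=f$.

In this subsection the scores $d_i=f_R(\{i\})$ are supplied as input. Let $\alpha_R$ be the supremum of the ratios that edge-blind algorithms guarantee for $f_R$ over all instances, including all damping factors.

**THEOREM 4. Optimal Ratio for Long Windows.** *As $R\to\infty$, $\alpha_R=(2+o(1))/\sqrt R$.*

*PROOF of the lower bound.* The function $f_R$ has the form (3), with $1\le|e|\le R$ and total weight 1. Fix $\varepsilon\in(0,1)$, let $R$ be large, and put $\alpha=(2-\varepsilon)/\sqrt R$. If $k\ge\alpha n$, a uniformly random set of $k$ nodes meets each $e$ with probability at least $\alpha$, which suffices.

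Otherwise put $t_i=\lambda/d_i$ and

$$y_i=\frac{1-\alpha}{1-\min\{t_i,\alpha\}},\qquad x_i=1-y_i.$$

As $\lambda$ grows, $\sum_ix_i$ decreases continuously from $\alpha n$ to 0. Choose $\lambda$ so that it equals $k$, and round $y$ as in Algorithm 1. By (8) and Lemma 1, it suffices to verify (5).

Fix $e$. With $j$ ranging over $e\setminus S$, let $X=\sum_jx_j$, $K=\sum_jt_jx_j$ and $\Pi=\prod_jy_j\le\exp(-X)$. Whenever $x_j>0$,

$$t_j=\frac{\alpha-x_j}{1-x_j}\le\frac{\alpha-x_j}{1-\alpha}.$$

By Cauchy–Schwarz, $(1-\alpha)K\le\alpha X-X^2/R$. For large $R$, we claim that

$$\alpha X-X^2/R\le(1-\alpha)^2(1-\exp(-X))\qquad\text{for all }X\ge0.$$

For $X\le R^{1/4}$, this follows from $1-\exp(-X)\ge X/(1+R^{1/4})$. For $X>R^{1/4}$, the left side is at most $\alpha^2R/4=(1-\varepsilon/2)^2$, while the right side tends to 1 uniformly.

Hence $K\le(1-\alpha)(1-\Pi)$, which gives (5) when $e\cap S=\emptyset$. Otherwise pick $i\in e\cap S$. Since $y_i(1-t_i)\le1-\alpha$, the left side of (5) is at least

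$$1-\Pi y_i+t_iy_i-K\ \ge\ 1-\Pi y_i(1-t_i)-K\ \ge\ 1-\Pi(1-\alpha)-(1-\alpha)(1-\Pi)=\alpha.\qquad\square$$

*PROOF of the upper bound.* Let $g=\lceil\sqrt R\rceil$ and $k=R$. Among $(g+1)R$ main nodes, hide a uniformly random set $H$ of size $R$. Arrange the other main nodes in $g$ directed cycles of length $R$. Through each hidden node pass $M$ directed cycles of length $R$, whose other nodes are auxiliary and belong to one cycle only.

Let $\mathbf P$ be the uniform random walk on this graph. Let $\mathbf p$ be the stationary distribution giving mass $\mu=1/(R+g)$ to each component, and form the instance (10). Every main node has mass $\mu/R$, and every auxiliary node has mass $\mu/(RM)$.

For $1\le s<R$ we have $\mathbf P^s(i,i)=0$, so $\mathbf B^s(i,i)=(1-c^{2s})\mathbf p(i)$. By inclusion–exclusion and the Markov property, $f_R(\{i\})$ is determined by $\mathbf p(i)$, $c$ and $R$. The algorithm's input is therefore independent of $H$.

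For the walk $\mathbf P$, a main node meets every window in its component, and an auxiliary node contributes at most $\mu/M$. So $H$ has value $R\mu$, whereas the output has expected value at most

$$\Big(g+\frac R{g+1}+\frac RM\Big)\mu.$$

Teleportation changes the value of any set by at most $R(1-c^2)$. Letting $c\to1$ and $M\to\infty$ gives $\alpha_R\le(2\sqrt R+1)/R$. □

## 6. RELATED WORK

We group earlier work into four topics.

**Diversified Ranking on Graphs.** The measure $f$, the scores and DRAGON are due to Tong et al. [16]. GenDeR [9] extends the approach to general similarities, again with ratio $1-1/e$. DivRank [12] uses reinforced random walks. Küçüktunç et al. [10] observed experimentally that lists filled largely without regard to the query can look good under common evaluations. Our results concern worst-case guarantees instead.

**Vertex Coverage.** By (3), maximizing $f$ is a case of weighted Max $k$-Vertex Cover. Ageev and Sviridenko [2] obtained ratio $3/4$. Manurangsi [11] obtained $0.92$ using an algorithm of Raghavendra and Tan. Austrin and Stanković [3] identified the threshold as about $0.929$ under the Unique Games Conjecture.

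The closest use of degrees is Manurangsi's observation that the $k+\lceil k/\varepsilon\rceil$ nodes of highest degree contain a $(1-\varepsilon)$-optimal set. His proof uses random replacement, but finding that set requires the edges. For orderings, Bienkowski et al. [4] achieve $1/1.373$ deterministically for every monotone submodular function, given optimal sets of all sizes.

**Optimization with Limited Information.** The closest model is that of Feige and Jozeph [7] for maximum directed cut. There each node picks a side at random using only its in-degree and out-degree, and the analysis also reduces to constraints on pairs of node types. That problem has no budget, whereas ours couples the nodes through the price $\lambda$. Downie et al. [6] study submodular maximization when only the values of small sets are available.

**Sampling and Perturbation.** Algorithm 1 uses the rounding of Deville and Tillé [5] and Srinivasan [14]; see also [8]. Algorithm 2 applies Tillé's procedure [15] to the unranked nodes. Sorting by randomly rescaled weights appears in order sampling [13] and in vertex-weighted online matching [1]. These procedures are not ours. Our contributions are the probabilities fed to them, the resulting guarantees, and the upper bounds.

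## 7. CONCLUSION

Once DRAGON's initial scores are known, randomization can replace its greedy loop and improve its guarantee in expectation. The scores give ratio $23/32$ for a given budget and more than $0.709$ at every prefix of one ranking (Theorem 2). In the worst case over instances and damping factors, uniform noise on $[1,3]$ is asymptotically optimal among continuous i.i.d. multiplicative perturbations (Theorem 3). For long windows, the best score-only ratio decays as $2/\sqrt R$ (Theorem 4).

Two questions remain open. The exact edge-blind ratio for $f$ lies between $69/96$ and $70/96$, and we have not determined it. We also do not know whether one edge-blind ranking can reach $23/32$ at every finite cutoff.
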